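# A Dichotomy for Distances between Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Most distances between probability distributions are sums $\sum_s d(P(s),Q(s))$ of a homogeneous function $d$. In this paper we ask for which $d$ one can decide which of two hidden Markov models is closer to a third. Under a mild Hölder condition we show that there are only two possibilities. Either $d$ is a polynomial, and known polynomial time algorithms apply, or the question is undecidable and evaluating the distance is **#P**-hard even for acyclic models. The second case contains every nontrivial $f$-divergence of polynomial growth, and the $L_r$-distance for every $r$ that is not an even integer. In particular we confirm a conjecture of Lyngsø and Pedersen. We also show that finitely many $L_j$-norms determine the multiset of string probabilities of an $n$-state model, but that their number has no computable bound.

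**Keywords** Hidden Markov Models, Distance Measures, Dichotomy, Undecidability, #P Hardness

## 1 Introduction

A hidden Markov model specifies a probability distribution over infinitely many strings by finitely many numbers. Such models represent words in speech recognition [9] and sequence families in computational biology. Searching a collection of them for the best match to a given model requires a distance between models [7]. The elementary step of the search is to tell which of two candidates is closer.

Earlier work treats one family of distances at a time. Lyngsø, Pedersen and Nielsen [7] compute the $L_2$-distance in polynomial time. Lyngsø and Pedersen [6] extend this to all even exponents, prove **NP**-hardness for $L_1$ and $L_\infty$, and conjecture it for every $L_r$ where $r$ is not an even integer. Cortes, Mohri and Rastogi [3] prove the conjecture for odd integers, and with Riley [4] they show that the Kullback-Leibler divergence is **PSPACE**-hard. Closest to our results is the work of Kiefer [5]. He proves that it is undecidable whether the $L_1$-distance exceeds a given threshold, and **#P**-hard to evaluate it. His reductions use the corner of $|x-y|$ to read off the sign of a difference of probabilities, and he remarks that his **#P**-hardness proof has no obvious extension to other exponents.

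In [6] general sums $\sum_s d(P(s),Q(s))$ are also considered. Hardness is linked to inverting a matrix of values of $d$, and this matrix has bounded rank both for even $L_r$-distances and for the Kullback-Leibler divergence. This suggests a question that does not seem to have been asked: which property of $d$ decides whether models can be ranked by their distance to a given model?

In this paper we answer the question for all homogeneous $d$ that are Hölder continuous up to a polynomial blow-up at the axes. The property is that of being a polynomial. For every other $d$ it is undecidable which of two models is closer to a third, it is undecidable whether they are equally close, and evaluation is **#P**-hard. We do not assume that $d$ is smooth, convex or computable.

The main idea is that a model can average $d$ over rescalings of its two arguments, and that the average is an analytic function however rough $d$ is. Unless $d$ is a polynomial, the $m$'th derivative of the average is bounded away from zero on an interval that moves linearly with $m$. An $m$-fold finite difference on that interval is therefore zero exactly when one of its steps is zero. Thus a single distance can check $m$ conditions at once, for unbounded $m$. Three ingredients are classical: alternating sums over subset sums, as in Prouhet's solution of the Tarry-Escott problem [2], the Post-Widder inversion formula [11], and the refutation of a computation by pointing to one faulty position, see e.g. [1].

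Sect. 2 defines the models, distances and problems. Sect. 3 builds a test from any distance that is not a polynomial. Sect. 4 uses the test to prove the dichotomy, and Sect. 5 applies it to the multiset of string probabilities. Sect. 6 discusses what remains open.

## 2 Hidden Markov Models and Distances

We use the models of [6], with rational parameters. A run moves from a start-state to an end-state, and emits a symbol in each non-silent state. We assume that the end-state can be reached from every state, and write $P_M(s)$ for the probability that $M$ generates $s$.

A *weighted automaton* consists of a row vector $\pi$, a matrix $A_\sigma$ for each symbol $\sigma$, and a column vector $\eta$, all with nonnegative rational entries. It computes the function $s_1\cdots s_l\mapsto \pi A_{s_1}\cdots A_{s_l}\eta$. These functions include the indicators of regular languages, and are closed under sums and pointwise products. Removing the silent states of a model [6, Lemma 3] gives a weighted automaton for $P_M$ in which $\sum_\sigma A_\sigma$ has spectral radius less than 1. The converse is a standard normalization.

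**Lemma 1.** *Let a weighted automaton compute a function $F$ that is zero on the empty string and has $\sum_s F(s)<1$. In polynomial time we can construct a model that generates each nonempty $s$ with probability $F(s)$, and the empty string with the remaining probability. The model is acyclic if the automaton is.*

*Proof.* Delete the states that lie on no accepting path of positive weight. As $\sum_s F(s)$ is finite, $A=\sum_\sigma A_\sigma$ now has spectral radius less than 1, and $z=(I-A)^{-1}\eta$ is positive. Create a state $(q,\sigma)$ that emits $\sigma$, for every $q$ and $\sigma$. It moves to $(q',\sigma')$ with probability $A_{\sigma'}(q,q')z_{q'}/z_q$, and to the end-state with probability $\eta_q/z_q$. The start-state moves to $(q,\sigma)$ with probability $(\pi A_\sigma)_q z_q$, and otherwise to the end-state. The entries of $z$ cancel along every path. □

Replacing symbols by binary code words of equal length, as in [6, Lemma 2], only renames strings. All models we construct can therefore be taken over a binary alphabet.

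We call a function $d:(0,\infty)^2\to\mathbf R$ *admissible* if

- $d(x,x)=0$ for all $x$,
- there is a real $r>0$ such that $d(tx,ty)=t^r d(x,y)$ for all $t,x,y>0$, and
- $(xy)^k d(x,y)$ is Hölder continuous on $(0,1]^2$ for some integer $k\ge 0$.

The associated distance is

$$D(M,M')=\sum_s d\big(P_M(s),P_{M'}(s)\big).$$

We put $d(0,0)=0$, and extend a polynomial to the axes by its formula. In our hardness results all models of an instance have the same support and all sums converge absolutely, so no further convention is needed.

The function $|x-y|^r$ is admissible for every $r>0$. So is the function $y f(x/y)$ that defines an $f$-divergence, whenever $f$ is convex, $f(1)=0$, and $|f(t)|=O(t^\kappa+t^{-\kappa})$ for some $\kappa$. Indeed, convexity gives a polynomial bound on the slopes of $f$ as well, so $(xy)^k yf(x/y)$ is Lipschitz on $(0,1]^2$ for large $k$. This covers the Kullback-Leibler, $\chi^2$ and Jensen-Shannon divergences, and the squared Hellinger distance given by $(\sqrt x-\sqrt y)^2$. (In [6] the name Hellinger is used for a different quantity.)

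For a fixed $d$ we consider three problems.

- **Closer:** given $M_0,M_1,M$, decide whether $D(M_0,M)>D(M_1,M)$.
- **Tie:** given $M_0,M_1,M$, decide whether $D(M_0,M)=D(M_1,M)$.
- **Evaluate:** given $M,M'$, and $L$ in unary, compute $D(M,M')$ within $2^{-L}$.

The tractable case follows from the method of [3,6,7].

**Lemma 2.** *If $d$ is an admissible polynomial, then Tie can be solved in polynomial time. If its coefficients are rational, then $D$ can be computed exactly in polynomial time.*

*Proof.* Let $P_1,\dots,P_j$ be the distributions of $j\geq 1$ models, with automata $(\pi_i,A_{i,\sigma},\eta_i)$. Then

$$\sum_s\prod_{i=1}^j P_i(s)=\Big(\bigotimes_i\pi_i\Big)\Big(I-\sum_\sigma\bigotimes_i A_{i,\sigma}\Big)^{-1}\Big(\bigotimes_i\eta_i\Big). \tag{1}$$

The inverse exists because $\sum_\sigma\bigotimes_i A_{i,\sigma}\le\bigotimes_i\sum_\sigma A_{i,\sigma}$ entrywise. Hence $D$ is a fixed linear combination of rationals that can be computed in polynomial time. For Tie, note that the rational vectors orthogonal to the coefficient vector of $d$ form a fixed subspace over $\mathbf Q$. □

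## 3 Turning a Distance into a Test

In this section $d$ is a fixed admissible function that is not a polynomial, and all constants depend only on $d$. By increasing $k$ we may assume that $k\ge1$ and that $\psi(x,y)=(xy)^k d(x,y)$, extended by zero on the axes, is Hölder continuous on $[0,1]^2$ with some exponent $\gamma\in(0,1]$. As $\psi$ is bounded there, homogeneity gives

$$|d(a,b)|\le C\,(ab)^{-k}\max(a,b)^{2k+r}\qquad\text{for all } a,b>0. \tag{2}$$

Define the average

$$\bar d(a,b)=\int_0^1 x^k(1-x)^k\, d\big(xa,(1-x)b\big)\,dx.$$

It is again homogeneous of degree $r$. We first show that averaging makes $d$ analytic without making it a polynomial.

**Lemma 3.** *The functions $g_1(a)=\bar d(a,1)-\bar d(1,1)$ and $g_2(a)=\bar d(2,a)-\bar d(1,a)$ extend analytically to $\mathbf C\setminus(-\infty,0]$. They are $O(|z|^{k+r+1})$ in the region $|\arg z|\le3\pi/4$, $|z|\ge1/2$. At least one of them is not a polynomial.*

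*Proof.* The substitution $x=t/(a+t)$ gives

$$\bar d(a,1)=a^{k+r+1}\int_0^\infty\frac{t^k\,d(t,1)}{(a+t)^{2k+r+2}}\,dt. \tag{3}$$

By (2) the numerator is $O((1+t)^{2k+r})$. So the integral converges locally uniformly for $a\in\mathbf C\setminus(-\infty,0]$, and is analytic there. If $|\arg z|\le 3\pi/4$ and $|z|\ge1/4$, then $|z+t|\ge(|z|+t)/3\ge(1+t)/12$, and the integral is bounded. The same argument applies to $\bar d(1,a)$, and $\bar d(2,a)=2^r\bar d(1,a/2)$. This proves the first two claims.

Next, averaging is injective on continuous homogeneous functions of degree $r$ that satisfy (2). For suppose the integral in (3) vanishes identically. Differentiating at $a=1$ shows that the integrable function $t^kd(t,1)(1+t)^{-2k-r-2}$ is orthogonal to every polynomial in $1/(1+t)$. By the Weierstrass approximation theorem it is zero.

Suppose now that $g_1$ and $g_2$ are both polynomials. The first assumption and homogeneity give a finite sum $\bar d(a,b)=\sum_{j\ge0}c_ja^jb^{r-j}$. Then

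$$g_2(a)=\sum_{j\ge1}c_j(2^j-1)a^{r-j}.$$

Distinct real powers are linearly independent, so $r-j$ is a nonnegative integer whenever $j\ge1$ and $c_j\ne0$. Averaging multiplies each monomial $x^jy^{r-j}$ with $0\le j\le r$ by a positive constant. By injectivity, $d$ is a linear combination of the same monomials as $\bar d$. If $r$ is an integer, $d$ is thus a polynomial. Otherwise $d$ is a multiple of $y^r$, and $d(x,x)=0$ forces $d=0$. Both cases contradict our assumption on $d$. □

The next lemma is a form of Post-Widder inversion [11]. Its point is that one choice of constants works for all large orders $m$. This matters because $m$ will be the length of a computation, which a reduction cannot know in advance.

**Lemma 4.** *Let $g\in\{g_1,g_2\}$ not be a polynomial. After possibly replacing $g$ by $-g$, there are positive rationals $\alpha,\beta,\varepsilon$ such that for all sufficiently large $m$*

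$$(-1)^m g^{(m)}(a)\ge\varepsilon\,\frac{m!}{a^{m+1}}\qquad\text{for all } a\in[\alpha m,(\alpha+\beta)m].$$

*Proof.* Put $p=k+r+1$, and let $V$ be the contour $z(t)=1-|t|+it$, with $t$ running from $-\infty$ to $\infty$. The bound of Lemma 3 holds on $V$ and to its right. For $a>1$ and $m>p$, closing $V$ by a large arc on the right and applying Cauchy's formula gives

$$(-1)^m g^{(m)}(a)=\frac{m!}{2\pi i}\int_V\frac{g(z)}{(a-z)^{m+1}}\,dz. \tag{4}$$

For $\tau>0$ define

$$h(\tau)=\frac1{2\pi i}\int_V g(z)e^{\tau z}\,dz.$$

This function is continuous, and it is real because $g(\bar z)=\overline{g(z)}$. Since $\int_V|g(z)|(a-\operatorname{Re}z)^{-m-1}|dz|$ is finite, Fubini's theorem shows that (4) equals $\int_0^\infty\tau^me^{-a\tau}h(\tau)\,d\tau$. If $h$ were identically zero, $g$ would therefore be a polynomial. So after a possible change of sign we can choose $\alpha,\beta,\varepsilon$ such that $h(1/\theta)\ge2\varepsilon$ for all $\theta\in[\alpha,\alpha+\beta]$.

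With $a=\theta m$, equation (4) reads

$$\frac{a^{m+1}}{m!}(-1)^mg^{(m)}(a)=\frac1{2\pi i}\int_V g(z)\Big(1-\frac z{\theta m}\Big)^{-m-1}dz. \tag{5}$$

As $m\to\infty$ the last factor tends to $e^{z/\theta}$, uniformly for bounded $z$ and $\theta\in[\alpha,\alpha+\beta]$. To bound the tails, fix an integer $\mu>p+1$. For $|t|\ge1$ and $m\ge\mu$ the factor has modulus at most

$$\Big(1+\frac{|t|-1}{(\alpha+\beta)m}\Big)^{-m}\le\Big(1+\frac{|t|-1}{(\alpha+\beta)\mu}\Big)^{-\mu},$$

which is integrable against $|t|^p$. Hence (5) tends to $h(1/\theta)$ uniformly in $\theta$, and is eventually at least $\varepsilon$. □

The function $g$ of Lemma 4 has the form

$$g(a)=\bar d\big(\ell_0(a),\ell(a)\big)-\bar d\big(\ell_1(a),\ell(a)\big),$$

where each of $\ell_0(a),\ell_1(a),\ell(a)$ is one of $1$, $2$ and $a$.

We now replace the integral by a sum that an automaton can generate. Let $B\ge2$ be an integer, chosen below, and put $W=B^m$. A *probe* is a tuple $\nu=(\nu_{-k},\dots,\nu_k)$ of integers in $[0,W)$ with $\nu_i<\nu_0$ for $i<0$ and $\nu_i\ge\nu_0$ for $i>0$. Its *value* is $x=\nu_0/W$, which lies in $(0,1)$. Exactly $W^{2k}x^k(1-x)^k$ probes have the value $x$.

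Given a vector $c$ of $m$ nonnegative numbers, a set $J\subseteq\{1,\dots,m\}$ and a probe of value $x$, put

$$X=\alpha m+\beta\Big(|J|+\sum_{i\notin J}c_i\Big),$$

and define three positive weights

$$w_0=x\,\ell_{|J|}(X),\qquad w_1=x\,\ell_{|J|+1}(X),\qquad w=(1-x)\,\ell(X), \tag{6}$$

where subscripts of $\ell$ are read modulo 2. Summing over all sets and probes, let

$$\Delta(c)=\sum_{J,\nu}\big(d(w_0,w)-d(w_1,w)\big).$$

**Proposition 1.** *There are constants $B$ and $m_0\geq 2$ such that the following hold for all $m\ge m_0$.*

1. *For every $c$ we have $\sum_{J,\nu}w_0=\sum_{J,\nu}w_1$.*
2. *If $c_i=1$, then adding $i$ to $J$ or removing it preserves $w$ and exchanges $w_0$ and $w_1$. In particular $\Delta(c)=0$.*
3. *If $c_i\le1/2$ for all $i$, then $\Delta(c)\ge1$.*

*Proof.* Write $X=X_\emptyset+\sum_{i\in J}\delta_i$ with $\delta_i=\beta(1-c_i)$. For $m\ge2$ the sum over $J$ of $(-1)^{|J|}$ times an affine function of $X$ is zero, which gives the first claim. If $c_i=1$, then moving $i$ changes the parity of $|J|$ but not $X$, which gives the second.

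Assume that all $c_i\le1/2$, and put $R=(\alpha+\beta)m$. Then $\delta_i\ge\beta/2$, and $X\in[\alpha m,R]$ for every $J$. By Lemma 4, for large $m$,

$$\sum_J(-1)^{|J|}g(X)=\int_0^{\delta_1}\!\!\cdots\!\int_0^{\delta_m}(-1)^mg^{(m)}\Big(X_\emptyset+\sum_it_i\Big)\,dt_m\cdots dt_1\ \ge\ \Big(\frac\beta2\Big)^m\frac{\varepsilon\, m!}{R^{m+1}}. \tag{7}$$

Let $\rho=\beta/(6(\alpha+\beta))$. Since $m!\ge(m/e)^m$ and $2e<6$, the right side is at least $2\rho^m$ for large $m$.

It remains to bound the discretization error. For $a,b\in[1,R]$ the integrand that defines $\bar d(a,b)$ equals

$$(ab)^{-k}R^{2k+r}\,\psi\big(xa/R,\,(1-x)b/R\big).$$

This vanishes at $x=0$, and is $\gamma$-Hölder in $x$ with constant $O(R^{2k+r})$. Comparing the integral with its Riemann sum of mesh $1/W$ gives

$$W^{-2k-1}\sum_\nu d\big(xa,(1-x)b\big)=\bar d(a,b)+O\big(R^{2k+r}W^{-\gamma}\big).$$

For large $m$ all of $\ell_0(X),\ell_1(X),\ell(X)$ lie in $[1,R]$. Summing over the $2^m$ sets $J$, we get

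$$W^{-2k-1}\Delta(c)=\sum_J(-1)^{|J|}g(X)+O\big(R^{2k+r}(2B^{-\gamma})^m\big).$$

Choose $B$ with $B^\gamma>2/\rho$. For large $m$ the error term is at most $\rho^m$ in absolute value, so $\Delta(c)\ge W^{2k+1}\rho^m\ge(B\rho)^m\ge1$. □

The weights (6) depend on $d$ only through finitely many rational constants and the choice of $\ell_0,\ell_1,\ell$. The reductions below have these built in, and never evaluate $d$.

## 4 Finding the Closer Model

Proposition 1 distinguishes vectors with an entry equal to 1 from vectors whose entries are all small. We first use it with one entry for each clause of a formula.

**Proposition 2.** *If $d$ is admissible and not a polynomial, then Evaluate is* **#P**-*hard under Turing reductions, even for acyclic models over a binary alphabet.*

*Proof.* We reduce from counting the satisfying assignments of a CNF formula [10]. Let $\varphi$ have $N$ variables and $m$ clauses, where $m\ge m_0$ after repeating clauses. For an assignment $u$, put $c_i(u)=1$ if $u$ violates clause $i$, and $c_i(u)=0$ otherwise.

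Encode a triple $(u,J,\nu)$ as $u$ followed by $m$ symbols. The $i$'th of these records whether $i\in J$, and the $i$'th most significant base $B$ digit of each component of $\nu$. Each weight in (6), extended by zero to strings that are not encodings, is computed by a weighted automaton of polynomial size. This follows from closure under sums and products, and these observations:

- The parity of $|J|$ and the inequalities that define a probe are regular conditions.
- If $\nu_0$ has digits $x_1,\dots,x_m$, then $x=\sum_ix_iB^{-i}$ and $1-x=B^{-m}+\sum_i(B-1-x_i)B^{-i}$. An automaton computes each sum by guessing $i$.
- An automaton computes $|J|+\sum_{i\notin J}c_i(u)$ by guessing $i$, evaluating clause $i$, and reading whether $i\in J$.

All encodings have the same length, so the automata can be made acyclic.

Multiply the weights by a rational $\lambda\ge2^{-O(N+m)}$, depending only on $N$ and $m$, that makes each total less than 1. Lemma 1 turns $\lambda w_0,\lambda w_1,\lambda w$ into models $M_0,M_1,M$. By the first claim of Proposition 1, the empty string has the same probability in $M_0$ and $M_1$. By the other two claims and homogeneity,

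$$E(\varphi):=D(M_0,M)-D(M_1,M)=\#\varphi\cdot\lambda^r\Delta(0,\dots,0),\qquad \Delta(0,\dots,0)\ge1.$$

A formula $\varphi'$ with $N$ variables and $m$ tautological clauses gives $E(\varphi')=2^N\lambda^r\Delta(0,\dots,0)$. Four calls to Evaluate with $L=O(N+m)$ determine $E(\varphi)$ and $E(\varphi')$ within $\lambda^r/8$. The resulting estimate of $2^NE(\varphi)/E(\varphi')$ differs from $\#\varphi$ by less than $1/2$. □

For undecidability the vector $c$ must check a computation of unbounded length, and one finite automaton must produce all its entries.

**Lemma 5.** *Given a deterministic two-counter machine $T$, we can construct a regular set of* transcripts*, each of length at least $m_0$, and assign to each transcript $u$ of length $m$ a vector $c(u)\in[0,2^m]^m$, such that the following hold.*

1. *If $T$ halts when started with empty counters, exactly one transcript has $c_i(u)\le1/2$ for all $i$. Otherwise no transcript does.*
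2. *Every other transcript has $c_i(u)=1$ for some $i$.*
3. *We can construct a weighted automaton that reads $u$ with a set $J$ of positions marked, and computes $|J|+\sum_{i\notin J}c_i(u)$.*

*Proof.* We may assume that $T$ makes at least one step. Following Minsky [8], represent counter values $n_1,n_2$ by the number $2^{n_1}3^{n_2}$. We write a step as a *block* over $\{\mathtt a,\mathtt b\}$, in which the number of $\mathtt a$'s is this number before the step and the number of $\mathtt b$'s is this number after it. For the counter that belongs to the prime $p$, the blocks are as follows, where $j\ge1$:

- an increment is $(\mathtt{ab}^p)^j$,
- a decrement of a positive counter is $(\mathtt a^p\mathtt b)^j$,
- a test that finds the counter empty is $(\mathtt{ab})^j$, with $j$ not divisible by $p$.

A transcript is a string $v_1\#v_2\#\cdots\# v_l\#^{m_0}$, where the blocks $v_1,\dots,v_l$ follow a path in the control graph of $T$ from the initial to the halting instruction, and $v_1$ contains exactly one $\mathtt a$. This is a regular condition. A transcript describes the true computation if and only if $|v_j|_{\mathtt b}=|v_{j+1}|_{\mathtt a}$ for all $j<l$.

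For a position $i$ inside a block, let $o_i$ be the number of earlier occurrences of the same letter in that block. Define

$$c_i(u)=\begin{cases}2^{\,o_i-|v_{j-1}|_{\mathtt b}}&\text{if position $i$ holds an $\mathtt a$ of $v_j$ and $j>1$,}\\ 2^{\,o_i-|v_{j+1}|_{\mathtt a}}&\text{if position $i$ holds a $\mathtt b$ of $v_j$ and $j<l$,}\\ 0&\text{otherwise.}\end{cases}$$

In the true computation all exponents are negative. If $|v_{j+1}|_{\mathtt a}>|v_j|_{\mathtt b}$, some $\mathtt a$ of $v_{j+1}$ has exponent zero. If $|v_{j+1}|_{\mathtt a}<|v_j|_{\mathtt b}$, some $\mathtt b$ of $v_j$ has exponent zero. This proves the first two claims.

The automaton guesses a position $i$, and gives weight 1 if $i\in J$. For $i\notin J$ it also guesses, and verifies, which block contains $i$ and which letter is there. It multiplies by 2 for each earlier occurrence of that letter in the block, and by $1/2$ for each occurrence of the other letter in the relevant neighbouring block. In the third case of the definition it rejects. Each $i\notin J$ thus contributes exactly $c_i(u)$. □

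**Proposition 3.** *Let $d$ be admissible and not a polynomial. Given a deterministic two-counter machine $T$, we can construct models $M_0,M_1,M$ over a binary alphabet such that the following hold.*

1. *The models have the same support, $\sum_sP(s)^r$ is finite for each of their distributions $P$, and both distances $D(M_j,M)$ converge absolutely.*
2. *If $T$ halts, then $D(M_0,M)>D(M_1,M)$.*
3. *If $T$ does not halt, some permutation of the strings preserves $P_M$ and exchanges $P_{M_0}$ and $P_{M_1}$. In particular $D(M_0,M)=D(M_1,M)$.*

*Hence Closer and Tie are undecidable.*

*Proof.* Encode a transcript $u$ of length $m$, a set $J$ and a probe $\nu$ on parallel tracks, as one string of length $m$ over

$$\Gamma=\{\mathtt a,\mathtt b,\#\}\times\{0,1\}\times\{0,\dots,B-1\}^{2k+1}.$$

Give this string the weights (6) with $c=c(u)$, and give all other strings weight zero. The automata for parity, probes, $x$ and $1-x$ in the proof of Proposition 2 do not depend on $m$. The length $m$ is itself computed by a weighted automaton. By Lemma 5, each of $w_0,w_1,w$ is therefore computed by one weighted automaton for all lengths.

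We have $x,1-x\in[B^{-m},1]$ and $\alpha m\le X\le\alpha m+\beta m2^m$. So all nonzero weights of strings of length $m$ lie in $[K^{-m},K^m]$ for a constant $K\ge1$. By (2), $|d(w_j,w)|\le CK^{(4k+r)m}$. Fix a rational $\lambda>0$ with

$$|\Gamma|\,\lambda K\le1/3\qquad\text{and}\qquad|\Gamma|\,\lambda^rK^{4k+r}<1,$$

and multiply the weights of strings of length $m$ by $\lambda^m$. The first inequality makes each total at most $1/2$, so Lemma 1 yields models $M_0,M_1,M$. Each is supported on the encodings and the empty string. The second inequality gives the convergence statements.

By Proposition 1 the empty string has the same probability in $M_0$ and $M_1$. Grouping the other strings by their transcript, we get

$$D(M_0,M)-D(M_1,M)=\sum_u\lambda^{r|u|}\,\Delta(c(u)).$$

If $T$ halts, then by Lemma 5 and Proposition 1 one term is positive and all others are zero. If $T$ does not halt, every transcript has a first position $i$ with $c_i(u)=1$. Changing the mark at that position, and fixing all strings that are not encodings, is the required permutation. Halting of two-counter machines is undecidable [8], which gives the last statement. □

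Lemma 2 and Propositions 2 and 3 together give the main result.

**Corollary 1 (Dichotomy).** *Let $d$ be admissible. If $d$ is a polynomial, then Tie can be solved in polynomial time, and so can Closer and Evaluate when the coefficients are rational. If $d$ is not a polynomial, then Tie and Closer are undecidable and Evaluate is* **#P**-*hard.*

The function $|x-y|^r$ is a polynomial only when $r$ is an even integer. For rational $r\ge1$, an approximation of the $L_r$-distance within $2^{-L}$ yields its $r$'th power within $O(2^{-L})$. We thus obtain the following, which contains the conjecture of [6].

**Corollary 2.** *Let $r\ge1$ be a real number that is not an even integer. It is undecidable which of two models is closer to a third under the $L_r$-norm. Evaluating the $r$'th power of the $L_r$-distance is* **#P**-*hard, and for rational $r$ so is evaluating the distance itself.*

An admissible polynomial of degree 1 is a multiple of $x-y$, and its distance is identically zero. So there is no tractable case among the $f$-divergences.

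**Corollary 3.** *Let $f$ be convex and not affine, with $f(1)=0$ and at most polynomial growth at $0$ and $\infty$. For the $f$-divergence, Tie and Closer are undecidable and Evaluate is* **#P**-*hard.*

## 5 Recovering the Histogram of a Model

The $L_1$ reduction of [6] uses distances to recover how many strings of a model have each probability. Call this function, defined on the positive probabilities, the *histogram* of the model. Two models have the same histogram exactly when they agree up to a renaming of the strings they generate. By (1), each moment $\|P_M\|_j^j=\sum_sP_M(s)^j$ of the histogram can be computed, so it is natural to ask how many moments are needed.

**Proposition 4.** *For every $n$ there is a least integer $H(n)$ with the following property: two models over a binary alphabet with at most $n$ states have the same histogram whenever their $L_j$-norms agree for $j=1,\dots,H(n)$. Equality of histograms is undecidable, and no computable function is an upper bound on $H$.*

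*Proof.* The norms of all integer orders determine the histogram. The largest probability is $p=\lim_j\|P\|_j$, its multiplicity is $\lim_j\|P\|_j^j/p^j$, and we can remove these strings and repeat.

Represent both models by weighted automata of dimension $n$, padding with zeros. By (1), the $j$'th moment is a rational function of the entries, whose denominator is nonzero for every model. Equality of the two $j$'th moments is therefore equivalent to the vanishing of a polynomial $F_j$ in the entries of the two automata. By Hilbert's basis theorem, finitely many $F_j$ generate the ideal of all of them. Hence $H(n)$ exists.

Apply Proposition 3 to the admissible function $d(x,y)=\sqrt x-\sqrt y$. If $T$ does not halt, then $M_0$ and $M_1$ have the same histogram. If $T$ halts, then $\sum_s\sqrt{P_{M_0}(s)}>\sum_s\sqrt{P_{M_1}(s)}$, so the histograms differ. Equality of histograms is thus undecidable. A computable bound on $H$ would allow us to decide it by (1). □

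For each fixed number of states, equality of histograms can thus be decided in polynomial time, although no single algorithm works for all sizes.

## 6 Conclusion

Among admissible distances, the product construction behind the $L_2$ algorithm of [7] already covers every case in which hidden Markov models can be ranked exactly. The low rank observed in [6] does not mark the boundary. The function $x\log(x/y)$ has rank two, yet lies on the same side as $|x-y|$.

Our results concern exact comparison and evaluation to many digits, and do not exclude efficient approximation to modest accuracy. Homogeneity cannot simply be dropped. For example, $|\max(x,\frac12)-\max(y,\frac12)|$ is not a polynomial, but its distance depends only on strings of probability above $\frac12$, and these can be found by enumeration. We do not know whether the Hölder condition can be weakened to continuity. We also do not know for which distances Tie remains undecidable when the number of states is fixed. By Proposition 4, a reduction that only detects equality of histograms cannot settle this.

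## References

1. B. S. Baker and R. V. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8:315–332, 1974.
2. P. Borwein and C. Ingalls. The Prouhet-Tarry-Escott problem revisited. *L'Enseignement Mathématique*, 40:3–27, 1994.
3. C. Cortes, M. Mohri, and A. Rastogi. $L_p$ distance and equivalence of probabilistic automata. *International Journal of Foundations of Computer Science*, 18:761–779, 2007.
4. C. Cortes, M. Mohri, A. Rastogi, and M. Riley. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19:219–242, 2008.
5. S. Kiefer. On computing the total variation distance of hidden Markov models. In *Proceedings of the 45th International Colloquium on Automata, Languages, and Programming (ICALP)*, 2018. arXiv:1804.06170.
6. R. B. Lyngsø and C. N. S. Pedersen. Complexity of comparing hidden Markov models. In *Proceedings of the 12th International Symposium on Algorithms and Computation (ISAAC)*, 2001. Extended version in *Journal of Computer and System Sciences*, 65:545–569, 2002.
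7. R. B. Lyngsø, C. N. S. Pedersen, and H. Nielsen. Metrics and similarity measures for hidden Markov models. In *Proceedings of the 7th International Conference on Intelligent Systems for Molecular Biology (ISMB)*, pages 178–186, 1999.
8. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
9. L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77:257–286, 1989.
10. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8:410–421, 1979.
11. D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
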